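# FACTORIAL OPTIMIZATION WITHOUT FITTING THE MODEL: DIMENSION-FREE QUANTILE GUARANTEES UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorial optimization fits a low-order model to pass/fail outcomes and maximizes the fit. Its guarantees usually require a correct model and a budget polynomial in the number $m$ of two-level factors. We ask what is possible without either, when the target is the best $1/N$ fraction of all configurations.

For fixed interaction order $k$ and **arbitrary** pass probabilities, we give a non-adaptive design that reaches this quantile of the population order-$k$ least-squares fit within tolerance $\eta$. It also handles criterion-wise constraints with margin $\eta$. For fixed confidence and number of criteria, it uses $O(\eta^{-2}\log^{k+1}N\,\log^{2k+1}(2/\eta))$ queries, independently of $m$. If the remainder of the fit is at most $\eta/12$ in a moment norm of order $\log N$, then $O(\eta^{-2}\log^{k+1}N)$ queries give the same guarantee for the true response. Both results extend to the logit scale when logits are bounded.

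For large $N$, small $\eta$ and $m\ge\log_2N$, no adaptive algorithm improves the last rate under the same assumption, and a remainder larger by a constant factor can force $N^{\Omega(1)}$ queries. The main tool is a theorem that a small family of crossovers of random configurations meets any given set of density $1/N$ with probability at least $0.9$.

## 1 INTRODUCTION

The output of a generative system depends on many small choices in its prompt. Anonymous (2027) treats these choices as $m$ two-level factors and scores each output on $Q$ binary criteria. Their algorithm, FACT-UCB, fits one pairwise logistic model per criterion. Its guarantee assumes that these models are exact and that the design identifies all $1+m+\binom m2$ coefficients. That paper leaves open both misspecification and bounds for practical budgets.

These two questions belong together. A practitioner can list far more prompt operations than can be studied in pairs, and nothing makes a generator obey a pairwise model. We ask whether factorial structure can be used when the model is both too large to estimate and wrong.

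The confirmatory test in Anonymous (2027) suggests a suitable target. There, the selected configuration faces a uniformly random challenger. We require that such a challenger win by more than $\eta$ with probability below $1/N$. Unstructured search needs on the order of $N$ evaluations to achieve this.

Our contributions are the following, for fixed $k$, $Q$ and confidence level.

- **Optimizing the fit of any black box.** The top $1/N$ of the population order-$k$ fit can be reached within a fixed tolerance using $O(\log^{k+1}N)$ queries, for every $m$ and arbitrary pass probabilities (Theorem 1).
- **Optimizing the true response.** If the remainder of the fit is at most $\eta/12$ in a moment norm of order $\log N$, then $O(\eta^{-2}\log^{k+1}N)$ queries suffice for the true objective and constraints (Corollary 1).
- **A crossover theorem.** A family of $N^{O(1)}$ configurations, each assembled from $O(\log N)$ pieces of $O(\log\log N)$ random parents, meets any given set of density $1/N$ with probability at least $0.9$ (Theorem 2).
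- **Matching lower bounds.** For large $N$, small $\eta$ and $m\ge\log_2N$, the power of $\log N$ is optimal even for adaptive algorithms. The rate and the permitted remainder in Corollary 1 are optimal up to constants (Theorem 3).

**Related works.** Van Doornmalen et al. (2026) show that learning a bounded degree-$k$ polynomial uniformly from noisy queries costs $\Theta(m^{k+1}/\eta^2)$. Eskenazis & Ivanisvili (2022) need only $O(\log m)$ samples for fixed mean-square accuracy, again for exact polynomials. Maiti et al. (2026) characterize the cost of finding a near-best arm of a well-specified linear bandit with a fixed design. All these costs grow with $m$. Quantile objectives are standard in infinite-armed bandits, where the cost is at least linear in $N$ (Aziz et al., 2018).

In linear bandits with $d$ parameters, uniform approximation error can be amplified by about $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Our constant factor is consistent with this because we measure the remainder of the least-squares fit.

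Group screening (Watson, 1961) and random embeddings (Wang et al., 2016; Nayebi et al., 2019) reduce dimension when few factors or directions matter. Closer to our setting, Amireddy et al. (2024) use hypercontractivity to show that randomly grouped subcubes sample arbitrary sets well.

Our proof of Theorem 2 adapts the fragmentation method of Alweiss et al. (2021) and Frankston et al. (2021), in the planted second-moment form of Mossel et al. (2022). We refine the blocks between rounds, so that the number of pieces stays linear in $\log N$. The estimator uses three known devices: extracting low degrees with mixtures of noise operators (Pisier, 1980), robust inverse-propensity estimation (Camilleri et al., 2021), and inverse binomial sampling (DeGroot, 1959).

## 2 PROBLEM FORMULATION

Code the levels as $\pm1$ and let $U$ be uniform on $\{-1,1\}^m$. All norms are taken under $U$, and every configuration may be queried. A query at $\delta$ returns a fresh vector $A\in\{0,1\}^Q$ with $\mathbb EA_q=p_q(\delta)$. Labels of the same output may be dependent.

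We allow two scales, each with $p_q=\psi(g_q)$ for a 1-Lipschitz link $\psi$.

- On the *probability scale*, $g_q=p_q$ and $\psi$ clips to $[0,1]$.
- On the *logit scale*, $g_q=\log(p_q/(1-p_q))$ and $\psi(u)=(1+e^{-u})^{-1}$.

Every $g_q$ has a factorial expansion $\sum_{S\subseteq[m]}\widehat g_q(S)\delta^S$, where $\delta^S=\prod_{j\in S}\delta_j$. Fix $k\ge1$. The population least-squares fit, the fitted pass probabilities and the remainder are

$$f_q(\delta)=\sum_{|S|\le k}\widehat g_q(S)\delta^S,\qquad \bar p_q=\psi(f_q),\qquad \zeta=\Big(\sum_q(g_q-f_q)^2\Big)^{1/2}.\tag{1}$$

The model of Anonymous (2027) is the logit scale with $k=2$ and $\zeta=0$.

Fix weights $w_q\ge0$ summing to one and thresholds $\tau_q$ for $q\in\mathcal C\subseteq[Q]$. Let $N\ge8$, $0<\eta\le1$ and $0<\alpha\le1/2$.

For a response $p'$, which will be $p$ or $\bar p$, put $V'=\sum_qw_qp'_q$. Call a set $G$ *admissible* if $U(G)\ge1/N$ and $p'_q\ge\tau_q+\eta$ on $G$ for all $q\in\mathcal C$. The benchmark is

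$$v_N(p')=\max_{G\text{ admissible}}\ \min_{\delta\in G}V'(\delta).$$

An output $\widehat\delta$ **solves** $p'$ if

$$p'_q(\widehat\delta)\ge\tau_q\quad(q\in\mathcal C),\qquad V'(\widehat\delta)\ge v_N(p')-\eta.\tag{2}$$

If no admissible set exists, then $v_N(p')=-\infty$ and the output "not certified" is also accepted.

## 3 METHOD

**Candidates.** Put $t=\log N$ and let $r=2^a$ satisfy $t\le r<2t$. Set $L=2^{24}$. For $0\le\ell\le a$, let $\mathcal P_\ell$ divide $[0,1)$ into $4r2^\ell$ equal intervals, called *blocks*, and put $j_\ell=r2^{-\ell}$.

A *seed* consists of independent uniform positions $u_1,\dots,u_m\in[0,1)$ and independent *parents* $X^{\ell,i}\sim U$, for $0\le\ell\le a$ and $i\in[L]$. Factor $j$ belongs to block $B$ if $u_j\in B$.

A *recipe* $h$ is a set of triples $(\ell,B,i)$ with $B\in\mathcal P_\ell$ and $i\in[L]$. Its blocks must partition $[0,1)$, and at most $4j_\ell$ of its triples may have level $\ell$. Its *child* $\delta_h$ copies $X^{\ell,i}$ on $B$, for each triple. A recipe has at most $8r$ pieces, and the set $\mathcal H$ of recipes satisfies

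$$\log|\mathcal H|\le\sum_\ell4j_\ell\log(eL4^\ell)\le8r\log(4eL)\le306\,t.\tag{3}$$

**Design.** Given the seed, one design point is drawn as follows.

1. Independently for $c=1,\dots,k$, draw a level $\ell_c$ with probabilities $\pi_\ell\propto2^{-\ell/2}$, a uniform $i_c\in[L]$, and uniform signs $\varepsilon_{c,B}$ for $B\in\mathcal P_{\ell_c}$. The *probe* $y_c$ is $X^{\ell_c,i_c}$ with each block $B$ multiplied by $\varepsilon_{c,B}$.
2. Draw $\rho=\frac12\cos\theta$ with $\theta$ uniform on $[0,\pi]$.
3. Draw $\delta$ with independent coordinates and mean $\rho\bar y$, where $\bar y=\frac1k\sum_cy_c$.

**Weights.** Fix an integer $D\ge3k$. Let $T_n$ be the Chebyshev polynomials and let $a_{n,j}$ be the coefficient of $\rho^j$ in $T_n(2\rho)$. Define

$$\lambda_j(\rho)=a_{0,j}+2\sum_{n=1}^Da_{n,j}T_n(2\rho),\qquad \omega_{h,c}=\frac L{\pi_{\ell_c}}\sum_{B:(\ell_c,B,i_c)\in h}\varepsilon_{c,B},$$

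$$\Omega_h=\sum_{j=0}^k\frac{k^j}{j!}\,\lambda_j(\rho)\prod_{c=1}^j\omega_{h,c}.\tag{4}$$

Every design point thus contributes to the estimate for every child.

**Measurements.** On the probability scale, a measurement is one query and $Y_q=A_q$. On the logit scale, repeat the query until every criterion has both passed and failed. If criterion $q$ first passes at repetition $n_q^+$ and first fails at $n_q^-$, put

$$Y_q=\sum_{1\le i<n_q^-}\frac1i-\sum_{1\le i<n_q^+}\frac1i.\tag{5}$$

Algorithm 1 uses a bound $s\ge\|\zeta\|_2$ and constants $b$ and $c_k$ defined in Section 4.

> **Algorithm 1** FACT-CROSS: factorial crossover design
>
> **Require:** $k,N,\eta,\alpha,s$, weights $w$, thresholds $\tau$.
>
> 1. Set $R=\lceil\log(3/\alpha)\rceil$. Take the least $D\ge3k$ with $c_kD^{2k+1}2^{-D}s^2\le\alpha\eta^2/(384R)$.
> 2. Draw $R$ independent seeds. For each, draw $\lceil8\log(6RQ|\mathcal H|/\alpha)\rceil$ groups of $\lceil256c_kb^2D^{2k+1}r^k/\eta^2\rceil$ design points, and measure at every point.
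> 3. For each seed, recipe $h$ and criterion $q$, let $\widehat f_q$ be the median of the group means of $\Omega_hY_q$. Put $\widehat p_q=\psi(\widehat f_q)$.
> 4. Keep the seed–recipe pairs with $\widehat p_q\ge\tau_q+\eta/2$ for all $q\in\mathcal C$.
> 5. **Return** the child of a kept pair maximizing $\sum_qw_q\widehat p_q$, or "not certified" if none is kept.

All design points are chosen before any label is seen.

## 4 FIXED-CONFIDENCE ANALYSIS OF FACT-CROSS

We use two assumptions. Theorem 1 needs only the first, which is empty on the probability scale.

**(A1) Scale.** On the logit scale, $|g_q|\le H$ for a known $H$, and $b=H+3$. On the probability scale, $b=1$.

**(A2) Remainder.** $\|\zeta\|_\nu\le\eta/12$, where $\nu=310\log(N/\alpha)$.

Under (A1), $s=b\sqrt Q$ is always a valid input. Below, $C_k$ denotes constants depending only on $k$.

**Theorem 1 (Guarantee without a correct model).** *Suppose (A1) holds and $s\ge\|\zeta\|_2$. With probability at least $1-\alpha$, FACT-CROSS solves the fitted response $\bar p$ and estimates every $\bar p_q$ at every candidate within $\eta/4$. For every $m$, it takes at most*

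$$C_k\,b^2\,\frac{\log^kN\,\log(NQ/\alpha)}{\eta^2}\,\log\frac2\alpha\;\log^{2k+1}\!\Big(2+\frac s{\alpha\eta}\Big)\tag{6}$$

*measurements. A measurement costs one query on the probability scale and $O(e^H\log2Q)$ expected queries on the logit scale.*

**Corollary 1 (True response).** *Under (A1) and (A2), FACT-CROSS with $s=\eta/12$ solves the true response $p$ with probability at least $1-\alpha$. For fixed $k$, $Q$, $\alpha$ and $H$, it uses $O(\eta^{-2}\log^{k+1}N)$ queries in expectation.*

Assumption (A2) follows from a quantitative form of the effect hierarchy principle. Let $\sigma_j^2=\sum_q\sum_{|S|=j}\widehat g_q(S)^2$ be the variance due to interactions of order $j$. The inequality $\|F\|_\nu^2\le\sum_S(\nu-1)^{|S|}\widehat F(S)^2$, valid for $\nu\ge2$ (Bonami, 1970), shows that (A2) holds whenever

$$\sum_{j>k}(\nu-1)^j\sigma_j^2\le(\eta/12)^2.$$

All factors may be active, and interactions of all orders may be present.

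Global optimization is a special case. Suppose $\mathcal C=\varnothing$ and the response depends on at most $n$ unknown factors, where $n\ge3$. With $N=2^n$ the benchmark is the global maximum, so under (A1) and (A2) it is reached within $\eta$ by $O(n^{k+1}/\eta^2)$ queries. There is no factor of $\log m$.

The analysis has two parts. First, the candidates contain a good configuration, whatever the set of good configurations looks like.

**Theorem 2 (Crossover theorem).** *For every $m$ and every $G\subseteq\{-1,1\}^m$ with $U(G)\ge1/N$, a random seed has a child in $G$ with probability at least $9/10$.*

Second, the weights recover the fit at all children simultaneously. Write $\mathbb E_*$ for expectation given the seed.

**Proposition 1 (Variance and aliasing).** *There is $c_k$ such that, for all $D\ge3k$ and all real functions $g_1,\dots,g_Q$,*

$$\max_h\mathbb E_*\Omega_h^2\le c_kD^{2k+1}r^k,\tag{7}$$

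$$\mathbb E\max_{h,q}\big|\mathbb E_*[\Omega_hg_q(\delta)]-f_q(\delta_h)\big|^2\le c_kD^{2k+1}2^{-D}\|\zeta\|_2^2.\tag{8}$$

Cauchy–Schwarz alone would put a factor $r^k$ in (8). It cancels because a given high-order interaction is rarely aliased with a low-order effect of the blocks. For this reason, misspecification does not change the dependence on $N$.

Proofs are in Appendices A and B.

## 5 LOWER BOUNDS

**Theorem 3.** *Fix $k\ge1$ and $0<\epsilon\le1$. There are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $m\ge\log_2N$, $\eta\le1/128$, $Q=1$ and $\mathcal C=\varnothing$, on either scale, with $H=1$. Algorithms may be adaptive and must succeed with probability $3/4$.*

*(a) Solving $p$ on all instances with $\|\zeta\|_\infty\le\epsilon\eta$ requires $c\,\eta^{-2}\log^{k+1}N$ expected queries in the worst case. The same holds for solving $\bar p$.*

*(b) Solving $p$ on all instances with $\|\zeta\|_\infty\le33\eta$ and $\|\zeta\|_2\le N^{-c}\eta$ requires $N^c\eta^{-2}$ expected queries in the worst case.*

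In this range, the minimax cost under (A1) and (A2) is therefore $\Theta(\eta^{-2}\log^{k+1}N)$. Part (b) shows that the tolerance in (A2) can be raised by at most a constant factor. It also shows that a mean-square bound of order $\eta$ cannot replace (A2). The instances in (a) have a small nonzero remainder, so we claim no lower bound for the subclass $\zeta=0$. The proof is in Appendix C.

## 6 CONCLUSION

The low-order factorial fit of any black box can be optimized to a prescribed quantile with a budget independent of the number of factors. When the remainder satisfies (A2), the same design optimizes the true response at the minimax rate.

These results concern query complexity under the uniform distribution on the full cube. The constants are large, and the selection step enumerates $N^{O(1)}$ recipes. We report no experiments. Practical constants, restricted design spaces, and the necessity of the last logarithm in (6) are left open.

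## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PROOF OF THE CROSSOVER THEOREM

Let $\mu$ be uniform on $G$. For $J\subseteq[m]$, define the marginal density

$$\phi_J(x)=2^{|J|}\mu\{x':x'_J=x_J\}.$$

The next lemma is a form of hypercontractivity for the erasure channel; see Nair & Wang (2016). We include a proof.

**Lemma 1.** *Let $J$ contain each factor independently with probability $\gamma>0$. For every integer $p\ge2$,*

$$\mathbb E_J\,\mathbb E_{x\sim\mu}\,\phi_J(x)^{p-1}\le\exp(\gamma2^pt).$$

*Proof.* If $\gamma2^p\ge p-1$, use $\phi_J\le e^t$. Otherwise put $\beta=\gamma2^p/p$ and define $v\in(1,p)$ by $1-1/v=\beta$. Let $\mathcal TF(J,x)=\mathbb E_U[F\mid x_J]$. We claim that

$$\|\mathcal TF\|_{L^p(J,x)}\le\|F\|_v\qquad\text{for all }F\ge0.\tag{9}$$

For one factor it suffices to take $F=1+zx$ with $|z|\le1$. Then

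$$\|\mathcal TF\|_p^p\le1+\gamma2^{p-1}z^2\le e^{p\beta z^2/2}.$$

Jensen's and Pinsker's inequalities give

$$\log\mathbb EF^v\ge(v-1)\,\mathbb E[F\log F]\ge(v-1)z^2/2.$$

Hence $\|F\|_v\ge e^{\beta z^2/2}$, which proves (9) for one factor.

For $m$ factors, $\mathcal T$ is a tensor power and preserves nonnegativity. Apply the one-factor bound, exchange the $L^v$ and $L^p$ norms by Minkowski's inequality (as $v\le p$), and use induction.

Finally take $F=\mathbf 1_G/U(G)$. Then $\mathcal TF=\phi_J$, $\|F\|_v\le e^{\beta t}$, and $\mathbb E_\mu\phi_J^{p-1}=\mathbb E_U\phi_J^p$. ∎

**Proof of Theorem 2.** Draw $x\sim\mu$ independently of the seed. For a set $O$ of blocks, $x_O$ and $\phi_O$ refer to the factors in those blocks, and $n(O)$ counts these factors. Put $K=2^{10}$.

*Step 1: regularity.* Call $x$ *$\ell$-regular* if $\phi_O(x)\le K^{|O|}$ for all $O\subseteq\mathcal P_\ell$ with $|O|\ge j_\ell$.

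Fix $O$ of size $o\ge j_\ell$. Apply Lemma 1 with $\gamma=o/(4r2^\ell)$ and $p=\ell+2$, so that $\gamma2^pt\le o$. Markov's inequality gives

$$\mathbb P(\phi_O(x)>K^o)\le\big(eK^{-(\ell+1)}\big)^o.$$

There are at most $(e4^{\ell+1})^o$ such sets. Since $4e^2/K<1/32$,

$$\mathbb P(x\text{ is not }\ell\text{-regular})\le\sum_{o\ge j_\ell}32^{-o}\le2\cdot32^{-j_\ell}.\tag{10}$$

*Step 2: repair.* Call $x$ *$\ell$-repairable* if there are a set $S\subseteq\mathcal P_\ell$ with $|S|\le4j_\ell$ and a partial recipe with these properties:

- The partial recipe uses only levels below $\ell$, respects their size limits, and partitions the complement of $\bigcup S$.
- The configuration that equals $x$ on $S$ and follows the partial recipe elsewhere lies in $G$.

Every $x\in G$ is $0$-repairable, with $S=\mathcal P_0$. Call $x$ *$(a+1)$-repairable* if some child lies in $G$.

Fix $\ell\le a$ and condition on the positions and on all parents of lower levels. Let $E$ be the set of $x\in G$ that are $\ell$-regular and $\ell$-repairable. Fix a witness $S(x)$ for each $x\in E$. The level-$\ell$ parents form an array $W=(W_B^i)$ of independent uniform strings. We show that

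$$\mathbb P\big(x\in E,\ x\text{ is not }(\ell+1)\text{-repairable}\big)\le32^{-j_\ell}.\tag{11}$$

Consider pairs $(x,\iota)$ with $x\in E$ and $\iota\in[L]^{\mathcal P_\ell}$. A pair *fits* an array $W$ if $W_B^{\iota_B}=x_B$ for all $B\in S(x)$. The *overlap* of two pairs is

$$O=\{B\in S(x)\cap S(x'):\iota_B=\iota'_B\}.$$

A pair is *stuck* in an array if it fits and its overlap with every fitting pair has at least $j_\ell$ blocks. Let $W[x,\iota]$ be obtained from $W$ by overwriting $W_B^{\iota_B}$ with $x_B$ for all $B\in S(x)$.

Suppose $(x,\iota)$ is not stuck in $W[x,\iota]$. Then some $(x',\iota')$ fits this array with $|O|<j_\ell$. On $O$, the configurations $x'$ and $x$ agree. On each block of $S(x')\setminus O$, the configuration $x'$ agrees with an entry of the original array $W$.

Add the corresponding triples, at most $4j_\ell$ of them, to the partial recipe of $x'$. If $\ell<a$, halve the blocks of $O$, obtaining fewer than $2j_\ell=4j_{\ell+1}$ blocks. If $\ell=a$, then $j_\ell=1$, so $O$ is empty and the recipe is complete. In both cases $x$ is $(\ell+1)$-repairable.

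*Step 3: second moment.* The law of $W[x,\iota]$ has density

$$\Lambda_{x,\iota}(W)=2^{n(S(x))}\,\mathbf 1\{(x,\iota)\text{ fits }W\}$$

with respect to the law of $W$. Take $\iota$ uniform. By Step 2, the left side of (11) is at most $\mathbb E_WZ$, where

$$Z=\mathbb E_{x,\iota}\big[\mathbf 1_E(x)\,\Lambda_{x,\iota}(W)\,\mathbf 1\{(x,\iota)\text{ is stuck in }W\}\big].$$

Only pairs with overlap at least $j_\ell$ contribute to $Z^2$. For two pairs with overlap $O$,

$$\mathbb E_W[\Lambda_{x,\iota}\Lambda_{x',\iota'}]=2^{n(O)}\mathbf 1\{x_O=x'_O\}.$$

Fix $x\in E$ and sum over the possible overlaps $O\subseteq S(x)$ with $|O|\ge j_\ell$. The indices agree on $O$ with probability $L^{-|O|}$. Averaging the last display over $x'\sim\mu$ gives $\phi_O(x)\le K^{|O|}$. Therefore

$$\mathbb E_WZ^2\le2^{4j_\ell}(K/L)^{j_\ell}=2^{-10j_\ell},$$

and Cauchy–Schwarz gives (11).

The $j_\ell$ are distinct positive integers. Summing (10) and (11) over $\ell$, the probability that no child lies in $G$ is at most $3\sum_{j\ge1}32^{-j}=3/31<1/10$. ∎

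## B PROOFS OF THE UPPER BOUNDS

**Proof of Proposition 1.**

*Variance.* The signs are independent and centered, and each factor lies in exactly one block of $h$. Since $\pi_\ell\ge2^{-\ell/2}/4$,

$$\mathbb E_*\omega_{h,c}=0,\qquad\mathbb E_*[\omega_{h,c}\,y_c]=\delta_h,\qquad\mathbb E_*\omega_{h,c}^2\le L\sum_\ell\frac{4j_\ell}{\pi_\ell}\le64Lr.\tag{12}$$

Orthogonality of the functions $\cos n\theta$ gives $\mathbb E[\lambda_j(\rho)T_n(2\rho)]=a_{n,j}$ for $n\le D$. By linearity,

$$\mathbb E[\lambda_j(\rho)\rho^i]=\mathbf 1\{i=j\}\qquad(0\le i\le D).\tag{13}$$

We have $|T_n(0)|\le1$, $|T_n'(0)|\le n$ and $T_n^{(j+2)}(0)=(j^2-n^2)T_n^{(j)}(0)$. These imply $|a_{n,j}|\le(2D)^j$, so $\mathbb E\lambda_j^2\le2(D+1)(2D)^{2j}$. Given the seed, $\rho$ and the probes are independent. With (12), this proves (7).

*Orders at most $D$.* Let $F$ be homogeneous and multilinear of degree $i\le D$. Given $\rho$ and the probes, $F(\delta)$ has mean $(\rho/k)^iF(y_1+\dots+y_k)$. By (13), $\mathbb E_*[\Omega_hF(\delta)]=0$ if $i>k$. If $i\le k$, then

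$$\mathbb E_*[\Omega_hF(\delta)]=\frac1{i!}\,\mathbb E_*\Big[F(y_1+\dots+y_k)\prod_{c\le i}\omega_{h,c}\Big].$$

Expand $F$ through its symmetric $i$-linear form. By (12), a term vanishes unless each of $y_1,\dots,y_i$ occurs in it. There are $i!$ remaining terms, and each has expectation $F(\delta_h)$. Hence the orders at most $D$ of $g_q$ contribute exactly $f_q(\delta_h)$.

*Orders above $D$.* Let $\operatorname{odd}(S)$ be the set of level-$0$ blocks containing an odd number of elements of $S$. For $z\in\{-1,1\}^{\mathcal P_0}$, multiply each $\varepsilon_{c,B}$ by the sign that $z$ gives to the level-$0$ block containing $B$. This preserves the law of the design.

Under this change, $(\rho\bar y)^S$ is multiplied by $z^{\operatorname{odd}(S)}$, while $\Omega_h$ becomes a polynomial in $z$ of degree at most $k$. Averaging over $z$ shows that

$$\mathbb E_*[\Omega_h\delta^S]=0\qquad\text{if }|\operatorname{odd}(S)|>k.$$

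Draw an auxiliary configuration $\delta'$ as in step 3 of the design, but with mean $2\rho\bar y$. The bias in (8) then equals $\mathbb E_*[\Omega_hF_q(\delta')]$, where

$$F_q(x)=\sum_{|S|>D,\ |\operatorname{odd}(S)|\le k}2^{-|S|}\,\widehat g_q(S)\,x^S.$$

By Cauchy–Schwarz and (7), its square is at most

$$C_kD^{2k+1}r^k\sum_{q'}\mathbb E_*F_{q'}(\delta')^2\tag{14}$$

for all $h$ and $q$ simultaneously.

Condition on the positions, levels, indices, signs and $\rho$, and average over the parents. The coordinates of $\delta'$ are then independent and symmetric, so $\delta'$ is uniform. The function $F_q$ depends on the seed only through the positions. Parseval's identity therefore gives

$$\mathbb EF_q(\delta')^2=\sum_{|S|>D}4^{-|S|}\,\widehat g_q(S)^2\,\mathbb P(|\operatorname{odd}(S)|\le k).$$

Let $|S|=i>D\ge3k$, and place its factors in the $4r$ blocks one at a time. If $|\operatorname{odd}(S)|\le k$, at most $(i+k)/2$ blocks are occupied. At least $k$ factors must then land in an already occupied block. This has probability at most $\binom ik(i/4r)^k\le i^{2k}r^{-k}$.

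Since $4^{-i}i^{2k}\le C_k2^{-i}$,

$$\sum_q\mathbb EF_q(\delta')^2\le C_k2^{-D}r^{-k}\|\zeta\|_2^2.$$

Taking expectations in (14) proves (8). ∎

**Lemma 2.** *Under (A1), a measurement at $\delta$ satisfies $\mathbb EY_q=g_q(\delta)$ and $\mathbb EY_q^2\le b^2$, and has the cost stated in Theorem 1.*

*Proof.* Only the logit scale needs an argument. With $p=p_q(\delta)$, (5) gives

$$\mathbb EY_q=\sum_{i\ge1}\frac{p^i-(1-p)^i}i=\log\frac p{1-p}.$$

Put $n_q=\max(n_q^+,n_q^-)$. Then $|Y_q|\le1+\log n_q$ and $\mathbb En_q\le1/(p(1-p))\le4e^H$. The function $(1+\log u)^2$ is concave for $u\ge1$, so $\mathbb EY_q^2\le(H+3)^2$.

More than $n$ repetitions are needed with probability at most $\min\{1,\,2Q\exp(-n/(1+e^H))\}$. Summing over $n$ gives the cost. ∎

**Proof of Theorem 1.** Consider one seed. By (8), the choice of $D$ and Markov's inequality, all biases are at most $\eta/8$ except with probability $\alpha/(6R)$.

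Given the seed, (7) and Lemma 2 bound the second moment of $\Omega_hY_q$ by $c_kb^2D^{2k+1}r^k$. By Chebyshev's inequality, each group mean is within $\eta/8$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, a median of $n$ group means fails with probability at most $e^{-n/8}$. A union bound over $h$ and $q$ gives total failure probability at most $\alpha/(6R)$.

Thus, with probability at least $1-\alpha/3$,

$$|\widehat p_q-\bar p_q(\delta_h)|\le\eta/4\quad\text{for all seeds, recipes and criteria.}\tag{15}$$

Now let $p'$ be any fixed response. If it has an admissible set, fix one, $G$, attaining $v_N(p')$. By Theorem 2, some candidate lies in $G$ except with probability $10^{-R}\le\alpha/3$.

Suppose this happens and all estimates are within $\eta/2$ of $p'$. Every kept candidate is then feasible, and the candidate in $G$ is kept. The selected candidate has value at least $v_N(p')-\eta$, so (2) holds. If there is no admissible set, feasibility of the kept candidates suffices. Taking $p'=\bar p$ proves correctness.

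Finally, $R\le3/\alpha$ and $D^{2k+1}2^{-D}\le C_k2^{-D/2}$, so $D\le C_k\log(2+s/(\alpha\eta))$. Multiplying the number of seeds, the number of groups and the group size, and using (3), gives (6). ∎

**Proof of Corollary 1.** By (A2), $\|\zeta\|_2\le\eta/12$, so the input $s$ is valid. For each fixed recipe, the child $\delta_h$ is uniform. Markov's inequality and (3) give

$$\mathbb P\big(\zeta>\eta/4\text{ at some candidate}\big)\le R\,|\mathcal H|\,3^{-\nu}\le\alpha/3.$$

Outside this event, (15) places every estimate within $\eta/2$ of $p$. Apply the preceding argument with $p'=p$. The three failure probabilities sum to at most $\alpha$. ∎

## C PROOF OF THE LOWER BOUNDS

**Proof of Theorem 3.** Put $n=\lfloor\log_2N\rfloor$ and $g_0=\psi^{-1}(1/2)$. For a hidden $x\in\{-1,1\}^n$, define $u(\delta)=\frac1n\sum_{j\le n}x_j\delta_j$. Fix $0<\gamma\le1/2$ and $\lambda\ge0$, and take $n$ large enough that $\lambda/\sqrt n\le\gamma$. Let

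$$g=g_0+32\eta\,u^k\,\mathbf 1\{|u|\le\lambda/\sqrt n\ \text{ or }\ |u|>\gamma\}.$$

Then $|g-g_0|\le1/4$. Call $\delta$ *near* if $|u(\delta)|>\gamma$.

*The remainder in (a).* Write $g=g_0+32\eta u^k-F$, where

$$F=32\eta\,u^k\,\mathbf 1\{\lambda/\sqrt n<|u|\le\gamma\}.$$

We have $\|F\|_\infty\le32\eta\gamma$. Since $\mathbb Eu^{2k+2}\le C_kn^{-k-1}$, also $\|F\|_2\le C_k\eta\,n^{-k/2}/\lambda$.

The order-$k$ fit of any function of $n$ factors has at most $(n+1)^k$ terms. By Cauchy–Schwarz, its supremum norm is at most $(n+1)^{k/2}$ times the function's $L^2$ norm. As $u^k$ has degree at most $k$,

$$\|\zeta\|_\infty\le32\eta\gamma+C_k\eta/\lambda\le\epsilon\eta$$

for suitable $\gamma$ and $\lambda$ depending only on $k$ and $\epsilon$.

*The remainder in (b).* Take $\lambda=0$ and $\gamma=1/2$. Hoeffding's inequality gives

$$\|\zeta\|_2\le\|g-g_0\|_2\le32\sqrt2\,\eta\,e^{-n/16}.$$

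For large $n$, the fit of $g-g_0$ therefore has supremum norm at most $\eta$. Hence $\|\zeta\|_\infty\le33\eta$.

*Solutions are near.* The set $\{u=1\}$ has density at least $1/N$, and $g=g_0+32\eta$ on it. At configurations that are not near, $g\le g_0+16\eta$. The link has slope at least $1/5$ on $[g_0-\frac12,g_0+\frac12]$, so every solution of $p$ is near. In case (a), the fit differs from $g$ by at most $\eta$, so every solution of $\bar p$ is near as well.

*Information.* Suppose an algorithm succeeds with at most $T$ expected queries on every instance. Draw $x$ uniformly. For the analysis, stop the algorithm if it asks for more than $4T$ queries, or once it has made $J=\lceil\eta^{-2}\rceil$ near queries.

Let $\mathcal E$ be the event that the stopped run makes $J$ near queries or returns a near configuration. By Markov's inequality, $\mathbb P(\mathcal E)\ge3/4-1/4=1/2$.

Let $\mathbb P_0$ describe the same experiment with fair-coin labels. Under $\mathbb P_0$, the algorithm's choices before stopping is imposed are independent of $x$. Hoeffding's and Markov's inequalities give

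$$\mathbb P_0(\mathcal E)\le(4T\eta^2+1)\cdot2e^{-\gamma^2n/2}.$$

A query contributes at most $4(p-\frac12)^2$ to the relative entropy of $\mathbb P$ from $\mathbb P_0$. This is at most $4096\eta^2$ for a near query and at most $4096\eta^2(\lambda^2/n)^k$ otherwise. By data processing, the relative entropy is at least $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$. The chain rule therefore yields

$$\frac{\gamma^2n}4-\frac12\log(8T\eta^2+2)-\log2\ \le\ 2^{14}\big(T\eta^2\lambda^{2k}n^{-k}+1\big).$$

In case (a), either $T\eta^2\ge n^{k+1}$ or the logarithmic term is $O(\log n)$. Either way, $T\eta^2\ge c\,n^{k+1}$ for large $n$. In case (b), $\lambda=0$, so $\log(8T\eta^2+2)\ge n/8-O(1)$. This gives $T\eta^2\ge N^c$ for large $N$. ∎
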